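\documentclass[aps,pra,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\LC}{\mathcal{L}}
\newcommand{\EC}{\mathcal{E}}
\newcommand{\FC}{\mathcal{F}}
\newcommand{\OC}{\mathcal{O}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\id}{\openone}
\newcommand{\thv}{\bm{\theta}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Ball}{Ball}
\DeclareMathOperator{\Nb}{Nb}

\begin{document}

\title{How many angles must be pinned to avoid barren plateaus in brickwork circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gradient guarantees for deep circuits typically require almost every angle to be drawn from a window that shrinks with the system size. For Max-Cut, Kulshrestha \emph{et al.} recently showed that up to $n$ of the $2nL$ angles of an $n$-qubit, depth-$L$ circuit can have windows of constant size. We determine how far this can be pushed for $CZ$ brickwork circuits on connected bounded-degree graphs. We assume independent angles, polynomial and superlogarithmic depth, and a Max-Cut instance without isolated vertices. Call an angle pinned unless its density is bounded by a fixed constant. For every nontrivial derivative to have variance at least $n^{-a}$, with $a$ a large enough constant, the optimal number of pinned angles is $\Theta(nL/\log^D n)$ on a $D$-dimensional grid and $\Theta(L)$ on a graph of logarithmic diameter. In the second case it suffices to pin rotations on a single qubit. All other angles may be uniformly random, and with high probability every nontrivial derivative is still inverse polynomially large. The lower bound allows arbitrary pinned values and arbitrary centers for the remaining angles.
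\end{abstract}

\maketitle

\section{Introduction}

A deep parametrized quantum circuit (PQC) with uniformly random angles usually has a barren plateau: its loss and gradients concentrate exponentially in the number of qubits~\cite{mcclean,review}. A standard remedy is to start near a special point, such as the identity~\cite{grant,zhang,wang,mhiri}. Kulshrestha \emph{et al.}~\cite{source} showed that there are exponentially many such points, since each angle can be centered at either $0$ or $\pi$. Around each of them, however, the angles are confined to windows that shrink with the depth.

Theorem~4 of Ref.~\cite{source} relaxes this requirement. For Max-Cut on graphs of constant odd degree, one $R_y$ angle per qubit may range over a window of constant size. If all other angles have inverse-polynomial width, every $R_y$ derivative is inverse polynomially large with high probability. This frees at most $n$ of the $2nL$ angles, and it raises the question of how many angles need a narrow window at all.

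We answer this question for independent angles in $CZ$ brickwork circuits of polynomial, superlogarithmic depth on connected bounded-degree graphs. The answer is set by the number of balls of logarithmic radius needed to cover the graph. It is enough to initialize narrowly the $R_y$ rotations of one qubit per ball, which we call an \emph{anchor}. Conversely, every ball of a larger logarithmic radius needs $\Omega(L)$ narrow angles, whatever their positions and values. On a grid, all but a vanishing fraction of the angles can therefore be uniformly random. On an expander, a single anchor serves the whole circuit.

The closest precedent for the construction is the work of Deshpande \emph{et al.}~\cite{deshpande} on circuits with measurements and feedforward. They bound the variance of the loss from below by an exponential in the distance to the nearest feedforward operation. Non-unitary operations can, however, leave the early parameters untrainable~\cite{mele,shirgure}. Other proposals add ancillas and gates~\cite{yao,chen}, or start with the measured qubits decoupled from the rest~\cite{patti}. Anchors leave the ansatz unchanged and act on all parameters at once. Our analysis uses the known method of selecting one Pauli path~\cite{napp,letcher,nemkov}, together with the fact that Gaussians of width $1/\sqrt L$ preserve a local Pauli string~\cite{zhang}.

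For the converse, Mhiri \emph{et al.}~\cite{mhiri} gave numerical evidence, and a proof for a restricted family, that barren plateaus persist on patches of constant width. We need a local statement of this kind that also tolerates exceptional angles. Its proof follows the entropy argument for noisy circuits of Aharonov \emph{et al.}~\cite{abin}, applied to two copies. LaRacuente~\cite{laracuente} proved size-independent entropy decay for layers of Haar-random gates with intervening unitaries, and Yada \emph{et al.}~\cite{yada} compared spectral gaps of Haar and non-Haar circuits. Here the only randomness is in single-qubit angles, and it is available only in part of the circuit. We treat this case by adapting the even/odd factorization of Caputo and Parisi~\cite{caputo}.

Section~\ref{sec:framework} fixes the model. Section~\ref{sec:results} presents the construction, the local barren plateau bound, and the resulting count. Section~\ref{sec:discussion} discusses their scope. All proofs are in the appendices.

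\section{Framework}\label{sec:framework}

\subsection{Parameterized quantum circuit}

The $n\geq2$ qubits are the vertices of a connected graph $G$, whose edges are partitioned into a constant number $\chi$ of matchings. Such a partition exists for every bounded-degree graph. Let $V_l$ be the product of the $CZ$ gates on matching number $l$ modulo $\chi$. We consider the \emph{brickwork circuit}
\begin{equation}\label{eq:circuit}
U(\thv)=U_L\cdots U_1\,,\qquad
U_l=\Big(\prod_{j=1}^n e^{-i\theta^z_{j,l}Z_j/2}\,e^{-i\theta^y_{j,l}Y_j/2}\Big)V_l\,.
\end{equation}
This is the circuit of Theorem~4 in Ref.~\cite{source}, with a particular choice of the diagonal entanglers. Unless stated otherwise, the loss is
\begin{equation}\label{eq:loss}
\LC(\thv)=\Tr[U(\thv)\rho U^\dagger(\thv)O]\,,\qquad
\rho=|0\rangle\langle0|^{\otimes n}\,,\qquad
O=\sum_{\{j,k\}\in E(H)}Z_jZ_k\,.
\end{equation}
The problem graph $H$ is any simple graph on the qubits without isolated vertices. It need not be related to $G$.

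The $R_z$ gates of the last layer commute with $O$, so their derivatives vanish identically. We call all other angles \emph{parameters}, and write $\partial_\mu\LC$ for the derivative with respect to $\theta_\mu$. Distances are measured in $G$, and $\Ball(v,r)$ is the set of qubits within distance $r$ of $v$. The \emph{covering number} $N(r)$ is the smallest number of such balls that cover $G$. Logarithms are natural, and $\|\cdot\|$ is the operator norm.

\subsection{Free and pinned angles}

As in Ref.~\cite{source}, an initialization draws the angles independently, each from its own distribution. Fix a constant $\Lambda\geq1$.

\begin{definition}[Free and pinned angles]
An angle is \emph{free} if its distribution modulo $2\pi$ has a density bounded by $\Lambda/2\pi$. Otherwise it is \emph{pinned}.
\end{definition}

A uniformly random angle is always free. For a suitable $\Lambda$, so is a window or Gaussian of constant width around any center. Fixed angles are pinned, and so are windows whose width tends to zero. Throughout, $c$ and $C$ denote positive constants that depend only on $\chi$ and $\Lambda$ and may change between statements.

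\begin{definition}[Pinning number]
For $s>0$, let $m^*(s)$ be the smallest number of pinned angles in an initialization such that $\Var[\partial_\mu\LC]\geq e^{-s}$ for every parameter $\theta_\mu$.
\end{definition}

Inverse-polynomial variance corresponds to $s=a\log n$ with $a$ constant.

\section{Analytical results}\label{sec:results}

\subsection{Anchored initializations}

Choose a set $W$ of anchor qubits and a width $0<\varsigma\leq1$. In an \emph{anchored initialization}, each angle $\theta^y_{w,l}$ with $w\in W$ is drawn from $\mathcal N(\theta^*_{w,l},\varsigma^2)$, with any centers $\theta^*_{w,l}\in\{0,\pi\}$. Every other angle has an arbitrary free distribution. The following theorem is proved in Appendix~\ref{app:anchors}.

\begin{theorem}\label{th:anchors}
Consider Eqs.~\eqref{eq:circuit} and~\eqref{eq:loss} with an anchored initialization, and let every qubit be within distance $r$ of $W$, for an integer $r\geq1$.
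\begin{enumerate}
\item[(i)] Every parameter satisfies $\Var[\partial_\mu\LC]\geq\varsigma^Ce^{-C(r+\varsigma^2L)}$. The same bound holds for $\Var[\LC]$.
\item[(ii)] With probability at least $1-4nL\varsigma$, all parameters simultaneously satisfy $|\partial_\mu\LC|\geq\varsigma^Ce^{-Cr}$.
\end{enumerate}
\end{theorem}

The mechanism is visible in the Heisenberg picture. A short Pauli string loses a constant factor in each layer that it spends on randomly rotated qubits, but it can wait on an anchor almost without loss. One term of $O$ therefore moves to the anchors and waits there. It makes one excursion to the gate being differentiated and then returns. Only $\OC(r)$ layers are spent away from $W$, however deep the circuit is.

For $r\in\OC(\log n)$ and polynomial depth, part (i) gives inverse-polynomial variance at $\varsigma=1/\sqrt L$. Part (ii) gives the conclusion of Theorem~4 in Ref.~\cite{source} with only $L|W|$ narrow angles. It also covers the $R_z$ derivatives and needs no odd-degree assumption, although it is specific to $CZ$ entanglers. If every layer applies $CZ$ on all edges of $G$, as in a $CZ$ ladder, Theorem~\ref{th:anchors} still holds provided each qubit has two anchors within distance $r$ (Appendix~\ref{app:ladder}).

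\begin{example}[One anchor]\label{ex:one}
Let $G$ have diameter $\OC(\log n)$, as a balanced binary tree or a bounded-degree expander does, and let $L\in\OC(\poly(n))$. Draw the $R_y$ angles of any one qubit from $\mathcal N(0,\varsigma^2)$ with $\varsigma=1/(4n^2L)$. Draw the other $(2n-1)L$ angles uniformly from $[-\pi,\pi]$. With probability at least $1-1/n$, every parameter has a derivative of magnitude $\Omega(1/\poly(n))$.
\end{example}

On a chain, the anchors cut the circuit into nearly independent pieces of logarithmic size, so large gradients might be expected. In general they need not cut anything, and the remaining qubits still scramble (see Appendix~\ref{app:count} for the proof).

\begin{proposition}\label{pr:design}
Let $W=\{w\}$, and suppose $G$ stays connected when $w$ is removed. The average two-copy output state of the other $n-1$ qubits is within $2\varsigma L+C\sqrt n\,e^{-cL}$, in trace norm, of that of a Haar-random state. If the free angles are uniform, then also $\Ebb[U^\dagger OU]=0$.
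\end{proposition}

In the last case the first-moment gap $\xi_{{\rm BP},\bm\gamma}$ of Ref.~\cite{source} is exactly zero. Its authors point out that first moments can miss a large variance. Here this happens while every gradient is inverse polynomially large, when $G$ has logarithmic diameter.

\subsection{A local barren plateau bound}

We next show that a derivative is small unless there are pinned angles near it. The proof is in Appendices~\ref{app:entropy} and~\ref{app:local}.

\begin{theorem}\label{th:local}
Consider the circuit in Eq.~\eqref{eq:circuit} with independent angles, any input state, and any observable $O$. Let $\theta_\mu$ belong to qubit $v$ in layer $l$, and let $1\leq T\leq L-l$. Suppose that at most $m$ of the angles on $\Ball(v,2T)$ in layers $l+1,\dots,l+T$ are pinned. Then
\begin{equation}\label{eq:local}
\Ebb[(\partial_\mu\LC)^2]\leq C\,3^m\|O\|^2\Big(\sqrt{|\Ball(v,2T)|}\;e^{-cT}+2^{-n}\Big)\,.
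\end{equation}
\end{theorem}

We refer to this region of qubits and layers as the \emph{box} of $\theta_\mu$. The distributions outside the box are arbitrary, as are the centers of the free angles inside it. In particular, the theorem applies around any warm start.

\subsection{The optimal number of pinned angles}

The two theorems match up to constants in the radius and the prefactor, as shown in Appendix~\ref{app:count}.

\begin{theorem}\label{th:count}
Consider Eqs.~\eqref{eq:circuit} and~\eqref{eq:loss} with independent angles. If $C\log(nL)\leq s\leq c\min\{n,L\}$, then
\begin{equation}\label{eq:count}
c\,L\,N(Cs)\;\leq\;m^*(s)\;\leq\;L\,N(cs)\,.
\end{equation}
The upper bound is attained with all other angles uniform. Moreover, if an initialization pins $m$ angles, then at most $Cm\max_v|\Ball(v,Cs)|$ parameters outside the last $Cs$ layers have $\Var[\partial_\mu\LC]\geq e^{-s}$.
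\end{theorem}

In the next two examples, $L\in\omega(\log n)$, $L\in\OC(\poly(n))$, and $a$ is a large enough constant.

\begin{example}[Grids]
On a $D$-dimensional grid of side $n^{1/D}$, with $D$ fixed, $N(r)\in\Theta(n/r^D)$ for $1\leq r\leq n^{1/D}$. Hence
\begin{equation}
m^*(a\log n)\in\Theta\Big(\frac{nL}{\log^Dn}\Big)\,.
\end{equation}
On a chain, the $\Theta(n)$ free angles of Ref.~\cite{source} can thus be increased to $2nL\,(1-\Theta(1/\log n))$, and no further. By the last part of Theorem~\ref{th:count}, the same order of pinned angles is needed even if only a fixed fraction of the parameters must have variance $n^{-a}$.
\end{example}

\begin{example}[Logarithmic diameter]
If $G$ has diameter $\OC(\log n)$, then $N(ca\log n)=1$ and $m^*(a\log n)\in\Theta(L)$. The number of pinned angles in Example~\ref{ex:one} is optimal up to a constant factor.
\end{example}

\section{Discussion}\label{sec:discussion}

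For the circuits studied here, avoiding a barren plateau at initialization is a covering problem. High connectivity, which speeds up scrambling, also lowers the number of angles that must be controlled.

Kulshrestha \emph{et al.} argue that the main difficulty is to choose well among many initializations with large gradients. Example~\ref{ex:one} and Proposition~\ref{pr:design} support this view. The usual gradient criterion can be met by a state that is nearly random on all qubits but one, and that was prepared without looking at the problem.

Our statements concern the initial point and not the training dynamics. We have not optimized the constants, and the polynomials in Theorem~\ref{th:anchors} have high degree. The lower bound uses the brickwork schedule, and we do not claim it for other diagonal entanglers. It also uses independence, so correlated strategies such as that of Ref.~\cite{grant} remain open.

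\appendix

\section{Proof of Theorem~\ref{th:anchors}}\label{app:anchors}

We find one Fourier coefficient of the loss that involves few angles and is not small. A negative-moment bound then turns it into both claims.

\subsection{Negative moments}

\begin{lemma}\label{lem:negative}
Let $\theta_1,\dots,\theta_k$ be independent, with densities modulo $2\pi$ bounded by $\Lambda_i/2\pi$. Let $F$ be a real linear combination of the monomials $\prod_if_i(\theta_i)$, where $f_i\in\{1,\cos,\sin\}$. Let $\alpha\neq0$ be the coefficient of a monomial in which no $f_i$ is $1$. Then, for an absolute constant $K_0$,
\begin{equation}
\Ebb|F|^{-1/4}\leq|\alpha|^{-1/4}\prod_{i=1}^kK_0\Lambda_i\,.
\end{equation}
\end{lemma}

\begin{proof}
The set $\{\theta\in[0,2\pi]:|x+\cos\theta|\leq\epsilon\}$ has measure $\OC(\sqrt\epsilon)$, uniformly in $x\in\mathbb R$. Hence $K_0=\sup_x\frac1{2\pi}\int_0^{2\pi}|x+\cos\theta|^{-1/4}d\theta$ is finite. Write $F=F_0+F_c\cos\theta_k+F_s\sin\theta_k$. Averaging over $\theta_k$ gives
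\[
\Ebb_{\theta_k}|F|^{-1/4}\leq K_0\Lambda_k(F_c^2+F_s^2)^{-1/8}\,.
\]
Keep whichever of $F_c$ and $F_s$ contains $\alpha$, and use induction on $k$.
\end{proof}

\subsection{The Pauli path}

For a Pauli operator $\sigma$ and any operator $A$,
\begin{equation}\label{eq:branches}
e^{i\theta\sigma/2}Ae^{-i\theta\sigma/2}
=\frac{A+\sigma A\sigma}2+\cos\theta\,\frac{A-\sigma A\sigma}2+\sin\theta\,\frac i2[\sigma,A]\,.
\end{equation}
Each of the three maps on the right contracts the operator norm. A Pauli string that commutes with $\sigma$ is unchanged. A string $P$ that anticommutes has a cosine branch $P$ and a sine branch $i\sigma P$.

We follow one string through the layers $L,L-1,\dots,1$, ignoring signs. In each layer it meets the $R_z$ gates, then the $R_y$ gates, then $V_l$. Suppose it has support $S$ and only letters $X$ and $Z$. At the $R_z$ gates we take cosine branches. At the $R_y$ gates the sine branch exchanges $X$ and $Z$, so we can select any pattern of these letters on $S$. We use two patterns.
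\begin{itemize}
\item \emph{Wait:} all letters are $Z$. Then $V_l$ does nothing.
\item \emph{Fire $u\in S$:} the letter on $u$ is $X$ and the others are $Z$. If $V_l$ matches $u$ with $w$, it toggles the membership of $w$ in $S$.
\end{itemize}
In both cases the letters remain $X$ and $Z$. Any chosen neighbor of $u\in S$ can be toggled within $\chi$ layers, and repeating a toggle undoes it.

Let $\theta_\mu$ belong to qubit $v$ in layer $l$. Pick an edge $S_0=\{v,v'\}$ of $H$, and start from $Z_vZ_{v'}$. We first define a \emph{route} from $S_0$ into $W$. While $S\not\subseteq W$, pick $u\in S\setminus W$ and a neighbor $w$ closer to $W$. If $w\notin S$, add it by firing $u$. Then remove $u$ by firing $w$. Each such step lowers the total distance of $S$ from $W$. The route therefore uses at most $4r$ toggles and fits in $t_0=4r\chi$ layers. The support never has more than three qubits. An anchor is fired at most twice, since each time $|S\setminus W|$ drops by one. The same toggles in reverse order lead back to $S_0$.

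The full path has three stages.
\begin{enumerate}
\item If $L-l\leq2t_0$, wait at $S_0$ in all layers above $l+1$. Otherwise, run the route starting in layer $L$, wait, and run it backwards within layers $l+t_0+1,\dots,l+2$.
\item If $\theta_\mu=\theta^y_{v,l}$, wait through layer $l$. If $\theta_\mu=\theta^z_{v,l}$, so that $l<L$, fire $v$ in layers $l+1$ and $l+1-\chi$ and wait in between. The string then enters layer $l$ with an $X$ on $v$, and its support returns to $S_0$.
\item Run the route again, and wait until the end.
\end{enumerate}
When layer $1$ is reached, we abandon the schedule and wait. The final string is a product of $Z$'s, with expectation $\pm1$ in $\rho$. In all cases the string anticommutes with the generator of $\theta_\mu$ when it meets that gate.

Call $\theta^y_{w,l'}$, for $w\in W$, the \emph{anchor angles}. Let $\Gamma$ consist of
\begin{itemize}
\item all non-anchor angles whose generator anticommutes with the string that meets it;
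\item the anchor angles at which the path takes a sine branch;
\item $\theta_\mu$, $\theta^y_{v,L}$ and $\theta^y_{v',L}$.
\end{itemize}
The support leaves $W$ during $\OC(r\chi)$ layers, and there are $\OC(r)$ firings. Hence $|\Gamma|\leq Cr$. Anchors are fired at most $3\cdot2+2=8$ times, and each firing accounts for at most two sine branches. Hence $\Gamma$ contains at most $19$ anchor angles. Their densities modulo $2\pi$ are at most $(4/\varsigma)/2\pi$. The product in Lemma~\ref{lem:negative}, taken over $\Gamma$, is therefore at most
\begin{equation}
M=\varsigma^{-19}e^{Cr}\,.
\end{equation}

\subsection{The coefficient}

The path assigns a cosine or a sine to each angle in $\Gamma$. View $\LC$ as a function of these angles, and let $\alpha$ be the coefficient of the resulting monomial. It is a function of the angles outside $\Gamma$, obtained by replacing each rotation in $\Gamma$ by the corresponding map in Eq.~\eqref{eq:branches}.

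Every term of $O$ other than $Z_vZ_{v'}$ is the identity on $v$ or on $v'$. It is annihilated by the map at $\theta^y_{v,L}$ or $\theta^y_{v',L}$. Only one Pauli string contributes to $\alpha$, and all maps are contractions, so $\alpha$ is $1$-Lipschitz in each angle.

Write the anchor angles as $\theta^*_i+\eta_i$. If all $\eta_i$ outside $\Gamma$ vanish, every rotation outside $\Gamma$ multiplies the string by $\pm1$. Then $|\alpha|=1$, whatever the values of the free angles. It follows that
\begin{equation}\label{eq:alpha1}
|\alpha|\geq1-\sum_i|\eta_i|\,.
\end{equation}
Alternatively, average over the anchor angles outside $\Gamma$. Their sines have mean zero, so each multiplies an anticommuting string by $\pm e^{-\varsigma^2/2}$, as in Theorem~1 of Ref.~\cite{source}. At most $3L$ of them anticommute with the string. Jensen's inequality gives
\begin{equation}\label{eq:alpha2}
\Ebb[\alpha^2]\geq e^{-3\varsigma^2L}\,.
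\end{equation}

Since $\theta_\mu\in\Gamma$, the function $\partial_\mu\LC$ has coefficient $\pm\alpha$ on the monomial with $\cos\theta_\mu$ and $\sin\theta_\mu$ exchanged. Let $F$ be $\LC$ or $\partial_\mu\LC$, minus any constant. Conditionally on the angles outside $\Gamma$, Lemma~\ref{lem:negative} gives
\begin{equation}\label{eq:neg}
\Ebb_\Gamma|F|^{-1/4}\leq M|\alpha|^{-1/4}\,.
\end{equation}
By convexity of $x\mapsto x^{-8}$, we get $\Ebb_\Gamma[F^2]\geq\alpha^2M^{-8}$. Taking the constant to be the mean and using Eq.~\eqref{eq:alpha2} proves (i).

For (ii), Markov's inequality shows that $\sum_i|\eta_i|>1/2$ with probability at most $2nL\varsigma$. Outside this event, Eq.~\eqref{eq:alpha1} gives $|\alpha|\geq1/2$ for every parameter. For each parameter, Eq.~\eqref{eq:neg} and Markov's inequality give
\[
\Pr\Big[|\partial_\mu\LC|<\tfrac12(\varsigma/M)^4\ \text{ and }\ |\alpha|\geq\tfrac12\Big]\leq\varsigma\,.
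\]
A union bound over at most $2nL$ parameters completes the proof.\qed

\subsection{Simultaneous entanglers}\label{app:ladder}

Suppose now that each $V_l$ applies $CZ$ on all edges, and that every qubit has two anchors within distance $r$. Firing $u$ toggles its whole neighborhood $\Nb(u)$. If $u\in S$ has a neighbor $w\notin S$, three layers replace $u$ by $w$.
\begin{enumerate}
\item Fire $u$. The support becomes $S\triangle\Nb(u)$, which contains $u$ and $w$.
\item Put $X$ on both $u$ and $w$, and $Z$ on the rest. After the entangler, $u$ and $w$ carry $Y$, and elsewhere the support agrees with $S\triangle\Nb(w)$.
\item Turn both $Y$'s into $X$'s by sine branches of the free $R_z$ gates, and fire $w$. The support becomes $S\triangle\{u,w\}$.
\end{enumerate}
To route $S=\{x,y\}$ with $x\notin W$, take a shortest path from $x$ to the nearest anchor other than $y$, and move $x$ along it. If $y$ lies on the path, first move $y$ to its end and then move $x$ to the former position of $y$. This takes at most $r$ moves, of which at most three involve an anchor. Two such rounds bring $S$ into $W$. In stage 2, the two firings of $v$ occur in consecutive layers. The support size and the number of anchor angles in $\Gamma$ stay bounded, so the proof above applies with different constants.

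\section{Entropy inequalities for two copies}\label{app:entropy}

In this appendix, $\omega$ is any state on two copies of the qubits. For a set $A$ of qubits, let $\EC_A(\omega)=\Ebb_g[g^{\otimes2}\omega g^{\dagger\otimes2}]$, with $g$ Haar random on $A$. A uniformly random Clifford on $A$ gives the same channel~\cite{dankert}. For a family $\FC$ of disjoint sets, put $\EC_\FC=\prod_{A\in\FC}\EC_A$ and
\begin{equation}
h_\FC(\omega)=D(\omega\|\EC_\FC\omega)=S(\EC_\FC\omega)-S(\omega)\,,
\end{equation}
where $D$ and $S$ now denote relative and von Neumann entropy. We write $h_A$ when $\FC=\{A\}$. We use three standard properties.
\begin{enumerate}
\item[(P1)] By joint convexity and data processing, $h_\FC$ is convex, and it does not increase under channels that commute with $\EC_\FC$.
\item[(P2)] If each set of $\FC$ lies in a set of $\FC'$, then $h_{\FC'}(\omega)=h_\FC(\omega)+h_{\FC'}(\EC_\FC\omega)$. In particular, $h_\FC\leq h_{\FC'}$.
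\item[(P3)] For $\FC=\{B_1,\dots,B_k\}$, put $d_i=h_{B_i}(\EC_{B_1}\cdots\EC_{B_{i-1}}\omega)$. Then $h_\FC(\omega)=\sum_id_i$. By (P1), every subfamily $\mathcal A$ satisfies $h_{\mathcal A}(\omega)\geq\sum_{B_i\in\mathcal A}d_i$.
\end{enumerate}

Write $\Phi\preceq\Psi$ if $\Psi-\Phi$ is completely positive. We need the following result of Gao, Junge, LaRacuente and Li~\cite{gao} (Lemma~2.4 of the preprint, specialized to twirls).

\begin{lemma}[Ref.~\cite{gao}]\label{lem:gao}
Let $\Psi$ be a channel with $\Psi\EC_A=\EC_A\Psi=\EC_A$ and $0.9\,\EC_A\preceq\Psi\preceq1.1\,\EC_A$. Then $D(\omega\|\Psi\omega)\geq\frac12h_A(\omega)$ for all $\omega$.
\end{lemma}

The next lemma is the two-copy case of the gluing lemma of Schuster, Haferkamp and Huang~\cite{schuster}. We include a short proof.

\begin{lemma}\label{lem:glue}
If $|I\cap J|=k\geq1$ and $\epsilon=6\cdot2^{-k}$, then $e^{-\epsilon}\EC_{I\cup J}\preceq\EC_I\EC_J\preceq e^\epsilon\EC_{I\cup J}$.
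\end{lemma}

\begin{proof}
By Schur's lemma, $\EC_A$ measures the swap of the two copies of $A$, discards them, and prepares the maximally mixed state with the observed eigenvalue. The eigenspace for $z=\pm1$ has relative dimension $\pi_A(z)=(1+z2^{-|A|})/2$.

Both $\EC_I\EC_J$ and $\EC_{I\cup J}$ therefore act as follows. They measure the swaps of $I\setminus J$ and $J$, with outcomes $x$ and $t$, and discard $I\cup J$. They draw a sign $z$. They then prepare the maximally mixed state with eigenvalue $z$ on $J\setminus I$ and $xtz$ on $I$. The probability of $z$ is proportional to $\pi_{I\cap J}(tz)\pi_{J\setminus I}(z)$ for the first channel, and to $\pi_I(xtz)\pi_{J\setminus I}(z)$ for the second. These probabilities differ by a factor of at most $[(1+2^{-k})/(1-2^{-k})]^2\leq e^\epsilon$.
\end{proof}

The recursion in the next proof follows Caputo and Parisi~\cite{caputo}, who treat classical spin systems. The averaging over cuts goes back to Cesi~\cite{cesi}.

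\begin{lemma}\label{lem:factor}
Let $A$ be a disjoint union of cells $Q_1,\dots,Q_k$, where $k\geq2$ and each cell has at least $15$ qubits. Let $\FC_{\rm e}$ and $\FC_{\rm o}$ be the families of blocks $B_i=Q_i\cup Q_{i+1}$ with $i$ even and odd. Then $h_{\FC_{\rm e}}(\omega)+h_{\FC_{\rm o}}(\omega)\geq\frac14h_A(\omega)$ for all $\omega$.
\end{lemma}

\begin{proof}
Let $\lambda_k$ be the largest number in $[0,1]$ that can replace $1/4$ for all such chains of at most $k$ cells.

First let $k\leq300$. The channel $\Psi=\EC_{\FC_{\rm e}}\EC_{\FC_{\rm o}}$ is built from $\EC_{B_1}$ by multiplying with $\EC_{B_2},\EC_{B_3},\dots$ alternately on the left and right. Lemma~\ref{lem:glue} applies at each step. Since $300\cdot6\cdot2^{-15}<\log1.1$, Lemma~\ref{lem:gao} applies to $\Psi$. The chain rule and data processing give
\[
\tfrac12h_A(\omega)\leq D(\omega\|\Psi\omega)
=h_{\FC_{\rm e}}(\omega)+D(\EC_{\FC_{\rm e}}\omega\|\Psi\omega)
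\leq h_{\FC_{\rm e}}(\omega)+h_{\FC_{\rm o}}(\omega)\,.
\]
Thus $\lambda_{300}\geq1/2$.

Now let $j\geq100$ and $3j<k\leq4j$. Put $I_a=Q_1\cup\dots\cup Q_a$ and $J=Q_{j+1}\cup\dots\cup Q_k$. Fix $a$ with $2j\leq a<3j$, and let $\omega'=\EC_{I_a}\omega$ and $\epsilon=6\cdot2^{-j}$. By Lemma~\ref{lem:glue},
\[
\EC_J\EC_{I_a}=e^{-\epsilon}\EC_A+(1-e^{-\epsilon})\Psi'
\]
for a channel $\Psi'$ that commutes with $\EC_A$. Applying this to $\omega'$ and using (P1) gives $h_A(\EC_J\omega')\leq(1-e^{-\epsilon})h_A(\omega')$. By (P2), $h_J(\omega')\geq e^{-\epsilon}h_A(\omega')$, and so $e^{-\epsilon}h_A(\omega)\leq h_{I_a}(\omega)+h_J(\omega')$. Both $I_a$ and $J$ have at most $3j$ cells. Hence
\begin{equation}\label{eq:recursion}
\lambda_{3j}e^{-\epsilon}h_A(\omega)\leq
\sum_{\FC\in\{\FC_{\rm e},\FC_{\rm o}\}}\big[h_{\FC|I_a}(\omega)+h_{\FC|J}(\omega')\big]\,,
\end{equation}
where $\FC|I$ denotes the blocks of $\FC$ contained in $I$.

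Split $\FC$ into the families $\FC^-$, $\FC^0$ and $\FC^+$ of blocks $B_i$ with $i<a$, $i=a$ and $i>a$. Then $\FC|I_a=\FC^-$, and the twirls in $\FC^-$ fix $\omega'$. The blocks of $\FC^+$ are disjoint from $I_a$ and from any block of $\FC^0$. Since $\omega'=\EC_{I_a}\EC_{\FC^-}\omega$, (P1) gives
\[
h_{\FC|J}(\omega')=h_{\FC^0}(\omega')+h_{\FC^+}(\EC_{\FC^0}\omega')
\leq h_{\FC^0}(\omega')+h_{\FC^+}(\EC_{\FC^-}\omega)\,.
\]
Moreover, $h_{\FC^-}(\omega)+h_{\FC^+}(\EC_{\FC^-}\omega)=h_{\FC^-\cup\FC^+}(\omega)\leq h_\FC(\omega)$. The family $\FC^0$ is nonempty for only one parity, and then
\[
h_{\FC^0}(\omega')\leq h_{I_{a+1}}(\omega')=h_{I_{a+1}}(\omega)-h_{I_a}(\omega)\,.
\]
Over the $j$ values of $a$, these differences sum to at most $h_A(\omega)$. Averaging Eq.~\eqref{eq:recursion} over $a$ yields
\[
\lambda_{4j}\geq\lambda_{3j}e^{-\epsilon}-1/j\geq\lambda_{3j}-2/j\,.
\]
Iterate with $j_0=100$ and $j_{i+1}=\lfloor4j_i/3\rfloor\geq1.3j_i$. The total loss is $\sum_i2/j_i<1/4$.
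\end{proof}

\section{Proof of Theorem~\ref{th:local}}\label{app:local}

\subsection{Local twirls from free angles}

For a set $K$ of qubits, let $K^+$ be $K$ together with its neighbors.

\begin{lemma}\label{lem:gadget}
For every $k$ there is an integer $\tau=\tau(k,\chi)$ with the following property. Take any $\tau$ consecutive layers, a connected set $K$ of at most $k$ qubits, and a Clifford $g$ on $K$. One can assign multiples of $\pi/2$ to the angles on $K^+$ so that, for all values of the other angles, the product of these layers is $U_0g$ up to a phase. Here $U_0$ is the same product with the angles on $K^+$ set to zero.
\end{lemma}

\begin{proof}
Consider $2\chi$ consecutive layers, and number the matchings in order of appearance. Let $D_i$ be the product of the $CZ$ gates that touch $K$ in the first $i$ layers, so $D_{2\chi}=\id$. Set all angles on $K^+$ to zero, except for one $\pi/2$ rotation $R$ on a qubit $u\in K$ in the $i$-th layer.

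The remaining gates are rotations outside $K^+$ and $CZ$ gates that do not touch $K$. They commute with $R$ and with every $CZ$ gate that touches $K$. The product of the layers is therefore $U_0D_iRD_i$. For the same reason, concatenating several groups of $2\chi$ layers multiplies the elements $D_iRD_i$. Modulo phases, these elements generate a group of Cliffords on $K^+$, whose order is bounded in terms of $k$ and $\chi$. Each of its members is a product of boundedly many generators. Padding with all-zero layers gives a common length $\tau$.

It remains to show that this group contains every Clifford on $K$. Taking $i=2\chi$ gives all single-qubit Cliffords on $K$. Let $Z^{(i)}$ be the product of $Z$ over the neighbors of $u$ in the first $i$ matchings. For $0\leq i\leq\chi$ the group contains the $\pi/2$ rotation about $Y_uZ^{(i)}$, and hence the one about $X_uZ^{(i)}$. If $\{u,w\}$ is in the $i$-th matching, then $X_uZ^{(i-1)}$ and $Y_uZ^{(i)}$ anticommute, and their product is proportional to $Z_uZ_w$. Conjugating one rotation by the other gives a $\pi/2$ rotation about $\pm Z_uZ_w$, and so $CZ_{uw}$ is in the group. Since $K$ is connected, these gates generate its Clifford group.
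\end{proof}

From now on $\tau=\tau(174,\chi)$.

\begin{lemma}\label{lem:contract}
Let $A=\Ball(v,R)$ and $A'=\Ball(v,R-\tau)$, with $R\geq\tau$. Suppose that all angles on $\Ball(v,R+1)$ in some $\tau$ consecutive layers are free. Let $\Phi$ be the average two-copy channel of these layers. Then $h_{A'}(\Phi\omega)\leq(1-c)h_A(\omega)$ for all $\omega$.
\end{lemma}

\begin{proof}
We first change the distributions without changing $\Phi$; a related reduction to Clifford angles appears in Ref.~\cite{heyraud}. The channel depends on the law of an angle only through the Toeplitz matrix $\mathsf T=(\Ebb\,e^{i(j-k)\theta})_{j,k=0}^2$. Its least eigenvalue is positive and continuous on the weak-$*$ compact set of densities bounded by $\Lambda/2\pi$. Hence $\mathsf T\geq p\id$ for all free angles, for some $p=p(\Lambda)\in(0,1)$. By the Carath\'eodory--Toeplitz theorem, the positive semidefinite Toeplitz matrix $(\mathsf T-p\id)/(1-p)$ comes from a probability measure on the circle. The identity matrix comes from the uniform measure on the four multiples of $\pi/2$. We may thus assume that each free angle takes each of these four values with probability at least $p/4$.

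Next we choose where to twirl. The vertices of a connected graph can be ordered so that consecutive ones are at distance at most three~\cite{sekanina}. Order $A$ in this way, and cut the list into cells of $15$ to $29$ qubits. Each block $B$ of Lemma~\ref{lem:factor} then lies in a connected set $K_B\subseteq A$ of at most $174$ qubits. Since the degree is bounded, each $K_B^+$ meets boundedly many others. We can therefore split each of $\FC_{\rm e}$ and $\FC_{\rm o}$ into at most $q=q(\chi)$ subfamilies within which the sets $K_B^+$ are disjoint. By Lemma~\ref{lem:factor} and (P3), one of these subfamilies, $\FC$, satisfies
\[
h_\FC(\omega)\geq h_A(\omega)/(8q)\,.
\]
If $|A|<30$, we simply take $\FC=\{A\}$ and $K_A=A$.

For $B\in\FC$, every assignment of multiples of $\pi/2$ to the angles on $K_B^+$ has probability at least a constant $\beta>0$. Their joint law is therefore a mixture. With probability $\beta$ the block is \emph{active}, and its angles take the assignment of Lemma~\ref{lem:gadget} for a uniformly random Clifford on $B$. Otherwise they follow a residual law. Different blocks are independent.

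Condition on the family $\mathcal A$ of active blocks, and on all angles outside their sets $K_B^+$. By Lemma~\ref{lem:gadget}, applied to each active block in turn, the layers act as $\EC_{\mathcal A}$ followed by two copies of a fixed circuit $U_0$ with $\tau$ layers. Write $U_0=U_{\rm out}U_{\rm in}$, where $U_{\rm in}$ is the backward light cone of $A'$. Then $U_{\rm out}$ acts outside $A'$ and preserves $h_{A'}$, while $U_{\rm in}$ acts within $A$ and preserves $h_A$. Using $h_{A'}\leq h_A$ between them, and then (P1)--(P3), we find
\[
h_{A'}(\Phi\omega)\leq\Ebb_{\mathcal A}\,h_A(\EC_{\mathcal A}\omega)
=h_A(\omega)-\Ebb_{\mathcal A}\,h_{\mathcal A}(\omega)
\leq\Big(1-\frac\beta{8q}\Big)h_A(\omega)\,.\qedhere
\]
\end{proof}

\subsection{From entropy to gradients}

As a function of one angle, $\partial_\mu\LC$ has the form $f(\theta)=f_0+f_c\cos\theta+f_s\sin\theta$. By the Cauchy--Schwarz inequality,
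\[
f(\theta)^2\leq3\Big(f_0^2+\frac{f_c^2+f_s^2}2\Big)=\frac3{2\pi}\int_0^{2\pi}f(\theta')^2\,d\theta'\,.
\]
We can thus make the pinned angles in the box uniform, at the cost of a factor $3^m$. Assume from now on that all angles in the box are free.

Let $k=\lfloor(T-1)/\tau\rfloor$, and let $U'$ be the product of layers $l+1,\dots,l+k\tau$. Condition on the angles in all other layers. The parameter-shift rule gives
\[
\partial_\mu\LC=\tfrac12\Tr[O'\zeta]\,,\qquad\zeta=U'(\rho_+-\rho_-)U'^\dagger\,,
\]
where $\|O'\|=\|O\|$ and $\rho_\pm$ are the states after layer $l$ with $\theta_\mu$ shifted by $\pm\pi/2$. These two states differ by a unitary on $v$. Put $A_i=\Ball(v,2T-1-i\tau)$ and $A=A_k$. The set $A$ contains $\Ball(v,T)$, and hence the forward light cone of $v$ under $U'$. Consequently $\Tr_A\zeta=0$ and $|A|\geq\min\{n,T\}$.

For signs $x,y$, let $\omega_{xy}=\Ebb[U'^{\otimes2}(\rho_x\otimes\rho_y)U'^{\dagger\otimes2}]$. Then $\Ebb[\zeta^{\otimes2}]=\sum_{x,y}xy\,\omega_{xy}$. Subadditivity and the Araki--Lieb inequality give $h_{A_0}\leq4|A_0|\log2$ for every state. Applying Lemma~\ref{lem:contract} $k$ times, followed by Pinsker's inequality, yields
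\[
\|\omega_{xy}-\EC_A\omega_{xy}\|_1\leq C\sqrt{|A_0|}\,e^{-cT}\,.
\]
Therefore, with $g$ a uniformly random Clifford on $A$,
\begin{equation}\label{eq:split}
4\,\Ebb[(\partial_\mu\LC)^2]\leq C\|O\|^2\sqrt{|A_0|}\,e^{-cT}+\Ebb\,\Ebb_g\Tr[O'g\zeta g^\dagger]^2\,.
\end{equation}

To bound the last term, let $d=2^{|A|}$ and expand $O'=\sum_PP\otimes O_P$ over Pauli strings on $A$. The term $P=\id$ drops out because $\Tr_A\zeta=0$. The Clifford average removes the cross terms and gives
\[
\Ebb_g\Tr[O'g\zeta g^\dagger]^2=\frac1{d^2-1}\sum_{P,P'\neq\id}\Tr[(P'\otimes O_P)\zeta]^2\,.
\]
For any state $\sigma$,
\[
\sum_{P'}\Tr[(P'\otimes O_P)\sigma]^2=d\,\|\Tr_{A^c}[O_P\sigma]\|_2^2
\leq d\,\|O_P\sigma\|_1^2\leq d\Tr[O_P^2\sigma]\,.
\]
Also, $\sum_PO_P^2=\Tr_A[O'^2]/d\leq\|O\|^2\id$. Since $\zeta$ is a difference of two states, the last term of Eq.~\eqref{eq:split} is at most
\[
\frac{4d\,\|O\|^2}{d^2-1}\leq8\|O\|^2(2^{-T}+2^{-n})\,.
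\]
This proves Eq.~\eqref{eq:local}.\qed

\section{Proofs of Theorem~\ref{th:count} and Proposition~\ref{pr:design}}\label{app:count}

\begin{proof}[Proof of Theorem~\ref{th:count}]
Let $C_1$ be the constant in Theorem~\ref{th:anchors}, and let $c_2,C_2$ be those in Theorem~\ref{th:local}. We choose $c$ small and then $C$ large.

For the upper bound, let $W$ be the set of centers of an optimal cover by balls of radius $r=\lfloor cs\rfloor\geq1$. Take $\varsigma=1/\sqrt L$, and let all other angles be uniform. At most $LN(cs)$ angles are pinned. By Theorem~\ref{th:anchors}(i), every variance is at least $\exp[-C_1(\frac12\log L+r+1)]\geq e^{-s}$.

For the lower bound, set $T=\lceil5s/c_2\rceil$. The assumptions on $s$ ensure that $T\leq L/2$, $2^{-n}\leq e^{-5s}$ and $2C_2n^{9/2}\leq e^{2s}$. Consider a parameter in a layer $l\leq L-T$, with $m'$ pinned angles in its box. Since $\|O\|\leq n^2$, Theorem~\ref{th:local} bounds its gradient variance by $3^{m'}e^{-3s}$. If that variance is at least $e^{-s}$, then $m'\geq s$.

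Choose a maximal set of qubits at pairwise distance greater than $4T$. By maximality it has at least $N(4T)$ elements. The $R_y$ parameters of these qubits in layers $1,1+T,1+2T,\dots$ have disjoint boxes, and $\lfloor(L-1)/T\rfloor\geq L/(2T)$ boxes fit for each qubit. Hence
\[
m^*(s)\geq s\,\frac L{2T}\,N(4T)\geq cLN(Cs)\,.
\]
Finally, one pinned angle lies in the boxes of at most $2T\max_v|\Ball(v,2T)|$ parameters. Each parameter counted in the last claim needs $s$ pinned angles in its box, so that claim follows by double counting.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:design}]
Setting the anchor angles to their centers changes the two-copy state by at most $2\sum_i|\eta_i|$ in trace norm, which has mean at most $2\varsigma L$. After this change, $w$ follows a fixed sequence of computational basis states. Each $CZ$ gate that touches it acts as $\id$ or $Z$ on a neighbor. Since $R_z(\theta^z)R_y(\theta^y)Z$ is proportional to $R_z(\theta^z+\pi)R_y(-\theta^y)$, the other qubits evolve under a brickwork circuit on $G-w$ with all angles free.

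Apply Lemma~\ref{lem:contract} to that circuit $\lfloor L/\tau\rfloor$ times, with $R$ so large that $A=A'$ consists of all $n-1$ qubits. The leftover layers do not increase $h_A$. By Pinsker's inequality, the two-copy state is within $C\sqrt n\,e^{-cL}$ of its Haar twirl. It is supported on the symmetric subspace, so this twirl is the average two-copy Haar-random state.

For the last claim, each term of $O$ has a $Z$ on a qubit other than $w$. The uniform $R_y$ rotation of that qubit in layer $L$ averages the term to zero.
\end{proof}

\end{document}
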